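\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp maximum bias bounds for penalized and hybrid \\ M-estimators of covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler and Yi showed that the penalized and hybrid M-estimators of scatter with weight function $u$ cannot break down when $\kappa=\sup_s su(s)<1$. We determine how far contamination can move them. For non-increasing $u$, the largest Riemannian bias of the penalized estimator, over all data sets and all contaminations of proportion $\epsilon$, is exactly $[\log^2\{1+\kappa\epsilon/(1-\kappa)\}+\log^2(1-\kappa\epsilon)]^{1/2}$ in every dimension $q\ge2$. For every finite $\kappa$, we find the exact worst-case bias among the distributions which share a given value of the estimate, and we give best possible matrix bounds for the hybrid estimator. We also show that at each individual data set the worst bias in the Thompson metric comes from contamination at a single point.
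\end{abstract}

\section{Introduction}

The multivariate M-estimators of scatter \cite{Maronna:1976,Tyler:1987} are easy to compute and behave well at long-tailed distributions, but in dimension $q$ a proportion $1/q$ of bad data is enough to ruin them \cite{Tyler:1986,Duembgen-Tyler:2005}. Penalized versions were developed to cope with small samples \cite{Ollila-Tyler:2014,Pascal:2014,Sun:2014}. For centered data $x_1,\ldots,x_n$, a weight function $u$ and a tuning parameter $\eta>0$, the basic such estimator $\widehat\Sigma$ solves
\begin{equation}\label{eq:pen}
\Sigma=\frac1n\sum_{i=1}^n u(x_i^{\tran}\Sigma^{-1}x_i)x_ix_i^{\tran}+\eta I_q .
\end{equation}

Tyler and Yi \cite{Tyler-Yi:2020} found that the penalty also protects against contamination. If $\psi(s)=su(s)$ is non-decreasing with limit $\kappa<1$, their Theorem 3.1 gives
\begin{equation}\label{eq:TY}
\eta I_q\le\widehat\Sigma\le\frac{\eta}{1-\kappa}I_q
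\end{equation}
for all data, so that $\widehat\Sigma$ has breakdown point one. Their Theorem 4.1 gives the same breakdown point for the hybrid estimator $\widehat V=\widehat\Sigma-\eta I_q$, when $u$ is also non-increasing and the data span $\R^q$. This work is continued in \cite{Tyler-Yi-Nordhausen:2023}, where tuning is studied and the breakdown point for larger $\kappa$ is considered in the case $u(s)=\kappa/s$. More recently, \cite{Nikai:2026} bounds the breakdown point of a related estimator which shrinks the precision matrix, and \cite{Yi-Tyler:2026} treats existence and computation for general penalties.

A breakdown point of one says that the bias due to contamination is finite, but not how large it is. In the Riemannian metric used in \cite{Tyler-Yi:2020}, the bound which follows from \eqref{eq:TY} is $\sqrt q\,\log\{1/(1-\kappa)\}$. It grows with the dimension and does not improve as the proportion $\epsilon$ of bad data decreases. The maximum bias of unpenalized M-estimators has been studied at elliptical models \cite{Yohai-Maronna:1990,Adrover:1998}. We know of no earlier sharp bias bounds for $\widehat\Sigma$ or $\widehat V$ at arbitrary data.

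In this paper we obtain such bounds. For non-increasing $u$ and $\kappa<1$, the worst bias of $\widehat\Sigma$ over all data sets and all contaminations turns out to equal
\begin{equation}\label{eq:headline}
\sqrt{\log^2\Big(1+\frac{\kappa\epsilon}{1-\kappa}\Big)+\log^2(1-\kappa\epsilon)} .
\end{equation}
For example, if $q=100$, $\kappa=1/2$ and $\epsilon=0.1$, then \eqref{eq:TY} gives $6.93$, while the exact value is $0.108$. Without monotonicity of $u$, formula \eqref{eq:headline} remains correct to within a factor $\sqrt2$. Our main theorem also removes the restriction $\kappa<1$. For any finite $\kappa$ and any symmetric norm, it gives the best possible bound on the bias which can be computed from the uncontaminated estimate.

Section \ref{Sec:prelim} sets out the definitions and the tools we need. The penalized estimators are treated in section \ref{Sec:pen} and the hybrid estimators in section \ref{Sec:hybrid}. Section \ref{Sec:point} identifies the least favorable contamination of an individual data set, and section \ref{Sec:conclude} discusses tuning and some open questions.

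\section{Preliminary concepts}\label{Sec:prelim}

\subsection{Bias due to contamination}

Throughout, $q\ge2$, matrix inequalities refer to the positive semi-definite ordering, $e_1,\ldots,e_q$ is the standard basis and $\delta_y$ is the point mass at $y$. For $V_1,V_2>0$, let $\ell=(\ell_1,\ldots,\ell_q)$ be the logarithms of the eigenvalues of $V_1^{-1/2}V_2V_1^{-1/2}$. A norm $N$ on $\R^q$ is \emph{symmetric} if it is invariant under permutations and sign changes. Each such norm gives a bias function $B_N(V_1,V_2)=N(\ell)$. The Euclidean norm gives the Riemannian metric $B_2$, and the maximum norm gives the Thompson metric $B_\infty$.

For distributions $P$ and $H$ on $\R^q$, let $P_{\epsilon,H}=(1-\epsilon)P+\epsilon H$. The maximum bias of a scatter functional $\Sigma(\cdot)$ at $P$ is
\[ b_N(\epsilon;P)=\sup_H B_N\{\Sigma(P),\Sigma(P_{\epsilon,H})\}, \]
where the bias is infinite if $\Sigma(P_{\epsilon,H})$ does not exist. The finite sample version $b_N(\epsilon;X)$ of \cite{Donoho-Huber:1983,Tyler-Yi:2020} arises when $m$ points are added to $X=\{x_1,\ldots,x_n\}$. Then $P$ is the empirical distribution of $X$, $\epsilon=m/(n+m)$, and $H$ ranges over empirical distributions of $m$ points. Upper bounds on $b_N(\epsilon;P)$ apply to $b_N(\epsilon;X)$. Our lower bounds use only point masses $H$, which are allowed in both versions.

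Write $v\prec_w v'$ if, for every $k$, the sum of the $k$ largest entries of $v$ is at most that of $v'$. We use the following standard facts \cite{Marshall:2011}, with functions applied entrywise.
\begin{itemize}
\item[(W1)] The relation $\prec_w$ is preserved by concatenating vectors, and by applying a non-decreasing convex function.
\item[(W2)] If $v$ and $v'$ are non-negative and $v\prec_w v'$, then $N(v)\le N(v')$ for every symmetric norm $N$.
\item[(W3)] The diagonal $d$ of a symmetric matrix lies in the convex hull of the permutations of its vector of eigenvalues $\lambda$. Hence $\varphi(d)\prec_w\varphi(\lambda)$ for convex $\varphi$.
\end{itemize}

\subsection{The estimating equation}

We consider two conditions on the weight function.
\begin{itemize}
\item[(A)] $u:(0,\infty)\to[0,\infty)$ is continuous, and $\psi(s)=su(s)$ is non-decreasing with $0<\kappa=\psi(\infty)<\infty$.
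\item[(B)] $u$ is non-increasing.
\end{itemize}
Condition (A) is assumed throughout. Huber's weights, the $t$ weights and Tyler's weight $\kappa/s$ satisfy both conditions, which together imply $u>0$. As for spatial signs, an observation at the origin contributes zero to \eqref{eq:pen}, and we set $\psi(0)=0$.

Dividing the data by $\sqrt\eta$ divides $\widehat\Sigma$ and $\widehat V$ by $\eta$ and turns $\eta$ into $1$, without changing any bias. We therefore take $\eta=1$. For general $\eta$, the eigenvalues in our results are those of $\widehat\Sigma/\eta$ and $\widehat V/\eta$. The Kullback--Leibler versions in \cite{Tyler-Yi:2020}, with tuning parameter $0<\gamma<1$, correspond to the weight function $(1-\gamma)u$ and $\eta=\gamma$, apart from a constant factor in the hybrid estimator. They are covered on replacing $\kappa$ by $(1-\gamma)\kappa$.

For a finite measure $\mu$ and $S>0$, let $M_\mu(S)=\int u(x^{\tran}S^{-1}x)xx^{\tran}d\mu$, and let $\Sigma(\mu)$ denote a positive definite solution of
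\begin{equation}\label{eq:M}
\Sigma=M_\mu(\Sigma)+I_q .
\end{equation}
Since $xx^{\tran}\le(x^{\tran}S^{-1}x)S$, the map $M_\mu$ is continuous by dominated convergence, and
\begin{equation}\label{eq:basic}
0\le M_\mu(S)\le\kappa\mu(\R^q)S,\qquad \tr\{S^{-1}M_\mu(S)\}=\int\psi(x^{\tran}S^{-1}x)\,d\mu .
\end{equation}
Thus, for a distribution $P$, the eigenvalues $\lambda_1\ge\cdots\ge\lambda_q$ of $\Sigma=\Sigma(P)$ satisfy
\begin{equation}\label{eq:trace}
\lambda_q\ge1,\qquad \sum_{i=1}^q(1-1/\lambda_i)=\int\psi(x^{\tran}\Sigma^{-1}x)\,dP\le\kappa .
\end{equation}
Under (B), the monotonicity of $u$ and of $\psi$ gives
\begin{equation}\label{eq:mono}
S_1\le tS_2 \ \text{ and } \ t\ge1\quad\Longrightarrow\quad M_\mu(S_1)\le M_\mu(tS_2)\le tM_\mu(S_2).
\end{equation}
Arguments based on \eqref{eq:mono} are classical; see \cite{Maronna:1976,Kent-Tyler:1991}, and \cite{Sra-Hosseini:2015} for their connection with the Thompson metric. We need the following version.

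\begin{lemma}\label{Lem:comp}
Assume {\rm(B)}. If $S>0$ and $S\ge M_\mu(S)+I_q$, then $\Sigma(\mu)$ exists, is unique, and satisfies $\Sigma(\mu)\le S$. In particular, if $\mu\le\nu$ and $\Sigma(\nu)$ exists, then $\Sigma(\mu)$ exists and $\Sigma(\mu)\le\Sigma(\nu)$.
\end{lemma}

\noindent\emph{Proof:}
The iterates $S_{k+1}=M_\mu(S_k)+I_q$ started at $S$ decrease and are bounded below by $I_q$, so they converge to a solution. Given two solutions, let $t$ be the smallest number with $\Sigma_1\le t\Sigma_2$. If $t>1$, then \eqref{eq:mono} gives $\Sigma_1\le t\Sigma_2-(t-1)I_q$, contrary to the choice of $t$. Hence $\Sigma_1\le\Sigma_2$, and by symmetry they are equal.
\hfill$\square$

\section{Bias properties of the penalized M-estimators}\label{Sec:pen}

Let $\Sigma$ and $\Sigma'$ solve \eqref{eq:M} for distributions $P$ and $P'$. We compare them in coordinates which diagonalize both. Choose an orthogonal matrix $Q$ such that $A=\Sigma^{1/2}Q$ satisfies $\Sigma'=A\,\diag(e^{\ell_i})A^{\tran}$. For $x\ne0$ and $z=A^{-1}x$, define
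\[ c_i(x)=u\Big(\sum_k z_k^2\Big)z_i^2,\qquad c_i'(x)=u\Big(\sum_k e^{-\ell_k}z_k^2\Big)e^{-\ell_i}z_i^2, \]
and let $c_i(0)=c_i'(0)=0$. These functions are non-negative, with $\sum_ic_i\le\kappa$ and $\sum_ic_i'\le\kappa$. Let $\omega_1,\ldots,\omega_q\in[1/\lambda_1,1/\lambda_q]$ be the diagonal entries of $Q^{\tran}\Sigma^{-1}Q$. Multiplying the two estimating equations by $A^{-1}$ on the left and by its transpose on the right, and reading off the diagonals, we get
\begin{equation}\label{eq:diag}
w_i:=1-\omega_i=\int c_i\,dP,\qquad w_i':=1-e^{-\ell_i}\omega_i=\int c_i'\,dP' .
\end{equation}

The next lemma compares the contributions of one observation to these two equations. Part i) expresses the known geodesic convexity of the loss function \cite{Wiesel:2012,Zhang:2013,Duembgen-Tyler:2016}. Part ii) splits that single inequality into one inequality for each level set of $\ell$, and this is what leads to exact constants.

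\begin{lemma}\label{Lem:level}
For every $x\in\R^q$ the following hold.
\begin{itemize}
\item[i)] $\sum_i\ell_i(c_i'-c_i)\le0$.
\item[ii)] Assume {\rm(B)}, and let $J\subseteq\{1,\ldots,q\}$. If $\ell_i\ge0$ and $\ell_i\ge\ell_k$ whenever $i\in J$ and $k\notin J$, then $\sum_Jc_i'\le\sum_Jc_i$. If instead $\ell_i\le0$ and $\ell_i\le\ell_k$, then $\sum_Jc_i'\ge\sum_Jc_i$. When $J=\{1,\ldots,q\}$, only the sign condition is imposed.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:}
We may assume $x\ne0$ and $J\neq\emptyset$. Let $\rho'=u$. Since $r\mapsto\rho(e^r)$ is non-decreasing and convex, and $t\mapsto\log\sum_kz_k^2e^{-t_k}$ is convex, the function $\rho(\sum_kz_k^2e^{-t_k})$ is convex in $t\in\R^q$. Its gradient is $-(c_i)$ at $t=0$ and $-(c_i')$ at $t=\ell$, which gives i).

For ii), let $h(a,b)=a\,u(a+b)=\psi(a+b)\,a/(a+b)$ for $a,b\ge0$ with $a+b>0$. Then $h$ is non-decreasing in $a$ and non-increasing in $b$, and $h(ra,rb)$ is non-decreasing in $r>0$. Let $a$ and $b$ be the sums of $z_i^2$ over $J$ and over its complement, and let $a'$ and $b'$ be the corresponding sums of $e^{-\ell_i}z_i^2$. In the first case, $r=\max_Je^{-\ell_i}\le1$ satisfies $a'\le ra$ and $b'\ge rb$. Hence
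\[ \sum_Jc_i'=h(a',b')\le h(ra,b')\le h(ra,rb)\le h(a,b)=\sum_Jc_i . \]
In the second case take $r=\min_Je^{-\ell_i}\ge1$, which reverses each inequality.
\hfill$\square$

\medskip
We will also use the elementary inequality
\begin{equation}\label{eq:sub}
1-e^{-\sum_J\ell_i}\le\sum_J(1-e^{-\ell_i}),\qquad\text{if } \ell_i\ge0 \text{ for all } i\in J .
\end{equation}

To state the main theorem, fix $0<\epsilon<1$ and let
\[ f(\lambda)=\log(1-\epsilon+\epsilon\lambda),\qquad g(\lambda)=-\log\{1-\epsilon+\epsilon(1-\kappa)\lambda\}. \]
Consider the condition
\begin{equation}\label{eq:cond}
\epsilon\{1+(\kappa-1)\lambda_1\}<1,
\end{equation}
which always holds when $\kappa\le1$. Under \eqref{eq:cond}, $f$ and $g$ are finite on $[1,\lambda_1]$. They are non-negative there, since $(1-\kappa)\lambda_1\le1$ by \eqref{eq:trace}. Let $d^{(j)}$ be the vector $(f(\lambda_1),\ldots,f(\lambda_q))$ with its $j$th entry replaced by $\max\{f(\lambda_j),g(\lambda_j)\}$.

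\begin{theorem}\label{Thrm:main}
Assume {\rm(B)}, and suppose $\Sigma=\Sigma(P)$ exists, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_q$.
\begin{itemize}
\item[i)] If \eqref{eq:cond} holds, then $\Sigma'=\Sigma(P_{\epsilon,H})$ exists for every $H$, and
\begin{equation}\label{eq:loewner}
e^{-f(\lambda_1)}\,\Sigma\ \le\ \Sigma'\ \le\ \max_je^{g(\lambda_j)}\,\Sigma .
\end{equation}
Moreover, for every symmetric norm $N$,
\begin{equation}\label{eq:main}
b_N(\epsilon;P)\le\max_jN(d^{(j)}).
\end{equation}
In particular, $b_2(\epsilon;P)^2\le\sum_if(\lambda_i)^2+\max_j\{g(\lambda_j)^2-f(\lambda_j)^2\}_+$.
\item[ii)] Let $\mathcal P_\Sigma$ be the set of distributions at which the estimator equals $\Sigma$. If \eqref{eq:cond} holds, then the supremum of $b_N(\epsilon;\cdot)$ over $\mathcal P_\Sigma$ equals the right side of \eqref{eq:main}, and neither constant in \eqref{eq:loewner} can be improved on $\mathcal P_\Sigma$. If \eqref{eq:cond} fails, then this supremum is infinite.
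\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
By \eqref{eq:basic} and \eqref{eq:mono}, for $t\ge1$,
\[ t\Sigma-M_{P_{\epsilon,H}}(t\Sigma)\ge t\{(1-\epsilon)I_q+\epsilon(1-\kappa)\Sigma\}. \]
Under \eqref{eq:cond} the right side exceeds $I_q$ for large $t$, so $\Sigma'$ exists by Lemma \ref{Lem:comp}. Use \eqref{eq:diag} with $P'=P_{\epsilon,H}$ and $\ell_1\le\cdots\le\ell_q$, and let $p$ be the number of negative $\ell_i$.

\emph{Step 1: directions which shrink.} For $i\le p$, define $\zeta_1\ge\cdots\ge\zeta_p>1$ by $e^{-\ell_i}=1-\epsilon+\epsilon\zeta_i$, so that $|\ell_i|=f(\zeta_i)$. For $k\le p$, Lemma \ref{Lem:level} gives $\sum_{i\le k}w_i'\ge(1-\epsilon)\sum_{i\le k}w_i$, which rearranges to $\sum_{i\le k}\omega_i\zeta_i\le k$. By the inequality of the arithmetic and geometric means,
\[ \sum_{i\le k}\log\zeta_i\le\sum_{i\le k}\log(1/\omega_i),\qquad k=1,\ldots,p. \]
The function $t\mapsto f(e^t)$ is increasing and convex, so (W1) yields
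\begin{equation}\label{eq:shrink}
(|\ell_i|)_{i\le p}\prec_w(f(1/\omega_i))_{i\le p}.
\end{equation}

\emph{Step 2: directions which expand.} Suppose $p<q$. Let $J=\{p+1,\ldots,q\}$, and choose $j\in J$ with $\omega_j=\min_J\omega_i$. Lemma \ref{Lem:level} gives $\sum_Jw_i'\le(1-\epsilon)\sum_Jw_i+\kappa\epsilon$. Since all $w_i\ge0$,
\[ \omega_j\sum_J(1-e^{-\ell_i})\le\sum_J(w_i'-w_i)\le\epsilon(\kappa-w_j)=\epsilon(\kappa-1+\omega_j). \]
Together with \eqref{eq:sub}, this shows
\begin{equation}\label{eq:expand}
\sum_{i>p}\ell_i\le g(1/\omega_j).
\end{equation}
As $f$ and $g$ are monotone, \eqref{eq:shrink} and \eqref{eq:expand} imply \eqref{eq:loewner}.

\emph{Step 3: from the $\omega_i$ to the eigenvalues.} The function $\omega\mapsto f(1/\omega)$ is convex, its second derivative being $\omega^{-2}-\{\omega+\epsilon/(1-\epsilon)\}^{-2}$. By (W3),
\begin{equation}\label{eq:schur}
(f(1/\omega_i))_{i\le q}\prec_w(f(\lambda_i))_{i\le q}.
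\end{equation}
If $p=q$, then \eqref{eq:shrink} and \eqref{eq:schur} give $N(\ell)\le N(d^{(1)})$. Otherwise, let $\xi_j=g(1/\omega_j)$ and $\xi_i=f(1/\omega_i)$ for $i\ne j$. By \eqref{eq:shrink} and \eqref{eq:expand}, $(|\ell_i|)\prec_w\xi$, and so $N(\ell)\le N(\xi)$.

If $\kappa<1$, then $g$ is decreasing and $\xi_j\le g(\lambda_q)$. By \eqref{eq:schur}, $(\xi_i)_{i\ne j}\prec_w(f(\lambda_i))_{i<q}$. Hence $N(\xi)\le N(d^{(q)})$.

If $\kappa\ge1$, then $\omega\mapsto g(1/\omega)$ is convex on $[1/\lambda_1,1]$, being minus the logarithm of a positive concave function. As $N$ is convex and non-decreasing on the positive orthant, $N(\xi)$ is for fixed $j$ a convex function of $(\omega_1,\ldots,\omega_q)$. By (W3) it is at most its value at some permutation of $(1/\lambda_1,\ldots,1/\lambda_q)$, and that value is at most $\max_kN(d^{(k)})$. This proves i).

\emph{Step 4: sharpness.} By orthogonal equivariance we may take $\Sigma=\diag(\lambda_i)$. By the equality in \eqref{eq:trace}, $\psi$ takes a value which is at least $\sum_i(1-1/\lambda_i)$. So for all large $s$ there is a distribution $P_s$ with mass $(1-1/\lambda_i)/\psi(s)$ at $\sqrt{s\lambda_i}\,e_i$, $i=1,\ldots,q$, and its remaining mass at the origin. Since $M_{P_s}(\Sigma)=\Sigma-I_q$, we have $P_s\in\mathcal P_\Sigma$.

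Fix $j\in\{0,1,\ldots,q\}$. Contaminate $P_s$ by the point mass at $\sqrt{s\lambda_j}\,e_j$, or at the origin if $j=0$. The contaminated distribution lies on the axes, so any solution of \eqref{eq:M} has the form $\diag(\lambda_i/r_i)$, where
\[ 1-\frac{r_i}{\lambda_i}=\psi(sr_i)\Big\{(1-\epsilon)\frac{1-1/\lambda_i}{\psi(s)}+\epsilon1_{\{i=j\}}\Big\}. \]
If the bias stays bounded as $s\to\infty$, then $\psi(sr_i)\to\kappa$, and therefore
\begin{equation}\label{eq:limit}
r_i\to1-\epsilon+\epsilon(1-\kappa1_{\{i=j\}})\lambda_i .
\end{equation}
Under \eqref{eq:cond} the bias is bounded by i). The log-ratios $-\log r_i$ then tend to $-f(\lambda_i)$ for $i\ne j$ and to $g(\lambda_j)$ for $i=j$. As $j$ varies, these limits give each $d^{(k)}$ in absolute value, as well as both constants in \eqref{eq:loewner}. If \eqref{eq:cond} fails, take $j=1$. The limit of $r_1$ in \eqref{eq:limit} is then not positive, so the bias cannot stay bounded.
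\hfill$\square$

\begin{remark}
For $\kappa>1$, condition \eqref{eq:cond} describes exactly when the value of the estimate is enough to bound the bias. A particular data set may tolerate more contamination. For $\kappa\ge1$, the construction in Step 4 produces $\Sigma=\diag(\lambda,1,\ldots,1)$ for every $\lambda\ge1$. Since $f(\lambda)\to\infty$, no bound on the bias then holds for all $P$.
\end{remark}

Thus a bound free of the data requires $\kappa<1$, the case of \cite{Tyler-Yi:2020}. In that case we can allow observations to be replaced as well as added. Let
\[ \alpha=\log\Big(1+\frac{\kappa\epsilon}{1-\kappa}\Big),\qquad\beta=-\log(1-\kappa\epsilon). \]

\begin{theorem}\label{Thrm:uniform}
Suppose $\kappa<1$. Then $\Sigma(P)$ exists and is unique for every $P$. Let $0\le\epsilon\le1$, and let $P=(1-\epsilon)G+\epsilon H$ and $P'=(1-\epsilon)G+\epsilon H'$ for arbitrary distributions $G$, $H$ and $H'$.
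\begin{itemize}
\item[i)] $B_2\{\Sigma(P),\Sigma(P')\}\le\sqrt2\,\alpha$.
\item[ii)] Under {\rm(B)}, $B_N\{\Sigma(P),\Sigma(P')\}\le N(\alpha,\beta,0,\ldots,0)$ for every symmetric norm $N$.
\item[iii)] For all $n,m\ge1$ and $\epsilon=m/(n+m)$, the supremum of $b_N(\epsilon;X)$ over data sets of size $n$ is at least $N(\alpha,\beta,0,\ldots,0)$.
\end{itemize}
Hence $\sup_Xb_2(\epsilon;X)$ lies between $\sqrt{\alpha^2+\beta^2}$ and $\sqrt2\,\alpha$, and under {\rm(B)} it equals $\sqrt{\alpha^2+\beta^2}$.
\end{theorem}

\noindent\emph{Proof:}
By \eqref{eq:basic}, $S\mapsto M_P(S)+I_q$ maps $\{S: I_q\le S\le I_q/(1-\kappa)\}$ into itself, so a solution exists by Brouwer's theorem. We prove i) for arbitrary solutions, so the case $\epsilon=0$ will give uniqueness.

Let $J_+=\{i:\ell_i>0\}$ and $J_-=\{i:\ell_i<0\}$, and put $T_\pm=\sum_{J_\pm}|\ell_i|$ and $L_\pm=(\sum_{J_\pm}\ell_i^2)^{1/2}$. Let $a=\sum_{J_+}w_i$ and $a'=\sum_{J_+}w_i'$, both of which lie in $[0,\kappa]$. For $i\in J_+$,
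\begin{equation}\label{eq:incr}
w_i'-w_i=(1-w_i)(1-e^{-\ell_i})\ge(1-a)(1-e^{-\ell_i}).
\end{equation}
Summing and using \eqref{eq:sub}, we obtain
\begin{equation}\label{eq:T}
e^{T_+}\le(1-a)/(1-a').
\end{equation}
The same statements hold for $J_-$ when $w$ and $w'$ are interchanged and $\ell$ is replaced by $-\ell$.

i) By \eqref{eq:T}, $1-a\ge(1-\kappa)e^{L_+}$. Since $(1-e^{-t})/t$ is decreasing and $\ell_i\le L_+$, \eqref{eq:incr} gives
\[ \sum_{J_+}\ell_i(w_i'-w_i)\ge(1-a)L_+(1-e^{-L_+})\ge(1-\kappa)L_+(e^{L_+}-1), \]
and likewise for $J_-$. On the other hand, applying Lemma \ref{Lem:level} i) to the common part $G$,
\[ \sum_i\ell_i(w_i'-w_i)\le\epsilon\int\sum_i\ell_ic_i'\,dH'-\epsilon\int\sum_i\ell_ic_i\,dH\le\kappa\epsilon(L_++L_-). \]
It follows that $L_+e^{L_+}+L_-e^{L_-}\le e^\alpha(L_++L_-)$. If $\ell\neq0$, Jensen's inequality with weights proportional to $L_+$ and $L_-$ gives
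\[ B_2^2=L_+^2+L_-^2\le\alpha(L_++L_-)\le\sqrt2\,\alpha B_2 . \]

ii) Let $k_\pm=(1-\epsilon)\int\sum_{J_\pm}c_i\,dG$, so that $k_++k_-\le\kappa(1-\epsilon)$. Clearly $a\ge k_+$, and Lemma \ref{Lem:level} ii) gives $a'\le k_++\kappa\epsilon$. In the same way, $\sum_{J_-}w_i'\ge k_-$ and $\sum_{J_-}w_i\le k_-+\kappa\epsilon$. By \eqref{eq:T} and its counterpart for $J_-$,
\[ T_\pm\le F(k_\pm),\qquad\text{where } F(k)=\log\frac{1-k}{1-k-\kappa\epsilon}. \]
On $[0,\kappa(1-\epsilon)]$ the function $F$ is convex and non-decreasing, with end values $\beta$ and $\alpha$. Hence $\max_i|\ell_i|\le\alpha$ and
\[ \sum_i|\ell_i|\le F(k_+)+F(k_-)\le F(k_++k_-)+F(0)\le\alpha+\beta . \]
So $(|\ell_i|)\prec_w(\alpha,\beta,0,\ldots,0)$, and (W2) applies.

iii) Let $X$ consist of $n$ copies of $re_1$, and add $m$ copies of $re_2$. Both estimates are diagonal, and they are bounded in $r$ by \eqref{eq:trace}. An axis carrying mass $\pi$ has a diagonal entry $\sigma$ with $1-1/\sigma=\pi\psi(r^2/\sigma)\to\pi\kappa$ as $r\to\infty$. Thus the inverses of the two estimates tend to $\diag(1-\kappa,1,\ldots,1)$ and $\diag(1-\kappa+\kappa\epsilon,1-\kappa\epsilon,1,\ldots,1)$, and $\ell\to(-\alpha,\beta,0,\ldots,0)$.
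\hfill$\square$

\medskip
The worst data sets in Theorem \ref{Thrm:uniform} lie along a line. At the other extreme are high dimensional data with no dominant direction. For these, Theorem \ref{Thrm:main} determines the maximum bias of each individual data set to first order, whatever the value of $\kappa$. Let $\tau$ be the largest eigenvalue of the spatial sign covariance matrix $\int_{x\ne0}xx^{\tran}/(x^{\tran}x)\,dP$.

\begin{corollary}\label{Cor:diffuse}
Assume {\rm(B)}, $0<\epsilon<1$ and $\kappa\epsilon<1$. There are constants $\tau_0>0$ and $C$, depending only on $\kappa$ and $\epsilon$, such that $\tau\le\tau_0$ implies
\[ |\,b_2(\epsilon;P)+\log(1-\kappa\epsilon)\,|\le C\tau . \]
The same holds for $b_2(\epsilon;X)$.
\end{corollary}

\noindent\emph{Proof:}
Since $M_P(tI_q)\le\kappa\tau tI_q$, Lemma \ref{Lem:comp} shows that for $\kappa\tau<1$ the estimate exists and $\lambda_1\le1/(1-\kappa\tau)$. For small $\tau$, therefore, \eqref{eq:cond} holds and $g(\lambda_j)=\beta+O(\tau)$. By \eqref{eq:trace},
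\[ \sum_if(\lambda_i)^2\le\sum_i(\lambda_i-1)^2\le\kappa\lambda_1(\lambda_1-1)=O(\tau). \]
Theorem \ref{Thrm:main} now gives $b_2\le\beta+O(\tau)$. Conversely, let $H=\delta_{ra}$ for a unit vector $a$. By Lemma \ref{Lem:comp} and the calculation in part iii) above, as $r\to\infty$,
\begin{equation}\label{eq:far}
\Sigma(P_{\epsilon,H})\ge\Sigma(\epsilon H)\to I_q+\frac{\kappa\epsilon}{1-\kappa\epsilon}\,aa^{\tran}.
\end{equation}
Hence $b_2\ge\beta-\log\lambda_1=\beta-O(\tau)$.
\hfill$\square$

\section{Hybrid M-estimators}\label{Sec:hybrid}

We turn to $V(P)=\Sigma(P)-I_q$. Its eigenvalues can be close to zero, and then subtracting $I_q$ in \eqref{eq:loewner} does not give sharp bounds. The following theorem strengthens Theorem 4.1 of \cite{Tyler-Yi:2020} by giving the best possible constants, for all $\kappa$.

\begin{theorem}\label{Thrm:hybrid}
Assume {\rm(B)} and $0<\epsilon<1$. Suppose that $P$ is not concentrated on a proper subspace, that $\Sigma(P)$ exists and that \eqref{eq:cond} holds. Let $v_1\ge\cdots\ge v_q>0$ be the eigenvalues of $V=V(P)$. Then, for every $H$,
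\[ \frac{1-\epsilon}{1+\epsilon v_1}\,V\ \le\ V(P_{\epsilon,H})\ \le\ \frac{1}{1-\kappa\epsilon}\max_j\Big\{\frac{1-\epsilon}{1-\kappa\epsilon+\epsilon(1-\kappa)v_j}+\frac{\kappa\epsilon}{v_j}\Big\}\,V . \]
Neither constant can be improved on the set of distributions with the same value of $V$.
\end{theorem}

\noindent\emph{Proof:}
Write $\Sigma'=V'+I_q$ for the contaminated estimate, and take $V=\diag(v_i)$. By \eqref{eq:loewner}, $\Sigma\le(1+\epsilon v_1)\Sigma'$. So \eqref{eq:mono} gives
\[ V'\ge(1-\epsilon)M_P(\Sigma')\ge\frac{1-\epsilon}{1+\epsilon v_1}M_P(\Sigma), \]
which is the lower bound.

For the upper bound, let $\theta=\kappa\epsilon$, which is less than one by \eqref{eq:cond}, and let
\[ t_j=e^{g(\lambda_j)}=\{1-\theta+(\epsilon-\theta)v_j\}^{-1}\ge1 . \]
The claimed constant is $\max_j\{(1-\epsilon)t_j+\theta/v_j\}/(1-\theta)$. Let $t$ be the smallest number with $t\ge1$ and $\Sigma'\le t\Sigma$, and put $R=\epsilon M_H(\Sigma')$ and $K=(1-\epsilon)tV+I_q$. By \eqref{eq:mono},
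\begin{equation}\label{eq:KR}
\Sigma'\le K+R .
\end{equation}
With $r=\tr(K^{-1}R)$ we have $R\le rK$, and so $\Sigma'\le(1+r)K$. By \eqref{eq:basic},
\[ r/(1+r)\le\tr\{(\Sigma')^{-1}R\}\le\theta, \]
that is, $r\le\theta/(1-\theta)$. Hence there is a probability vector $(p_i)$ with $R_{ii}\le\theta p_iK_{ii}/(1-\theta)$ for all $i$. Using $R\le\tr(V^{-1}R)V$ in \eqref{eq:KR}, we obtain
\begin{equation}\label{eq:Vp}
V'\le\frac{(1-\epsilon)t+\theta\sum_ip_i/v_i}{1-\theta}\,V .
\end{equation}
If $\kappa\le1$, then $t\le t_q$ by \eqref{eq:loewner} and $1/v_i\le1/v_q$, which proves the bound.

If $\kappa>1$, it suffices by \eqref{eq:Vp} to show $t\le\sum_ip_it_i$. This is clear when $t=1$. Otherwise $a^{\tran}\Sigma'a=t\,a^{\tran}\Sigma a$ for some $a\ne0$. By \eqref{eq:KR}, $a^{\tran}Ra\ge a^{\tran}Ea$, where
\[ E=t\Sigma-K=\epsilon tV+(t-1)I_q>0 . \]
Therefore $1\le\tr(E^{-1}R)\le\theta(1-\theta)^{-1}\sum_ip_iK_{ii}/E_{ii}$. Since
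\[ \theta K_{ii}-(1-\theta)E_{ii}=K_{ii}-(1-\theta)t(1+v_i)=1-t/t_i, \]
this says that $\sum_ip_i(1-t/t_i)/E_{ii}\ge0$. For $\kappa>1$ the factor $1-t/t_i$ increases with $v_i$, whereas $1/E_{ii}$ is positive and decreases with $v_i$. Chebyshev's sum inequality then gives $\sum_ip_i(1-t/t_i)\ge0$. Thus $t\le(\sum_ip_i/t_i)^{-1}\le\sum_ip_it_i$.

For sharpness, use the distributions $P_s$ and the limits \eqref{eq:limit}. With $j=0$, $V'_{11}/v_1\to(1-\epsilon)/(1+\epsilon v_1)$. With $j\ge1$, $V'_{jj}/v_j$ tends to $(t_j\lambda_j-1)/v_j$, which equals $\{(1-\epsilon)t_j+\theta/v_j\}/(1-\theta)$.
\hfill$\square$

\begin{remark}\label{Rem:hybrid}
For $\kappa<1$, \eqref{eq:trace} gives $v_1\le\kappa/(1-\kappa)$, so $V(P_{\epsilon,H})\ge(1-\epsilon)e^{-\alpha}V(P)$ for all data and in all dimensions. There is no such upper bound. By \eqref{eq:trace}, $v_q\le\kappa/(q-\kappa)$. Taking $a$ in \eqref{eq:far} to be the corresponding eigenvector, we find that at every data set spanning $\R^q$,
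\[ \sup_H\frac{a^{\tran}V(P_{\epsilon,H})a}{a^{\tran}V(P)a}\ge\frac{\kappa\epsilon}{(1-\kappa\epsilon)v_q}\ge\frac{\epsilon(q-\kappa)}{1-\kappa\epsilon}. \]
\end{remark}

\section{Least favorable contamination}\label{Sec:point}

The bounds above are exact over classes of distributions. To find the maximum bias at one given data set, one must in principle search over all configurations of the bad points. For the Thompson metric it is enough to put them all in one place, and no symmetry of the good data is needed. The proof is a rank reduction, similar in spirit to those used for semi-definite programs \cite{Pataki:1998}.

\begin{theorem}\label{Thrm:point}
Assume {\rm(B)} and $0<\epsilon<1$, and suppose $\Sigma(P)$ exists.
\begin{itemize}
\item[i)] Suppose $\Sigma'=\Sigma(P_{\epsilon,H})$ exists, and let $a\in\R^q$. There is a distribution $H^*=(1-\pi)\delta_0+\pi\delta_y$ for which $\Sigma^*=\Sigma(P_{\epsilon,H^*})$ satisfies
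\[ \Sigma^*\le\Sigma'\qquad\text{and}\qquad\Sigma^*a=\Sigma'a . \]
If $\psi(0+)=0$, one can take $\pi=1$.
\item[ii)] The maximum bias at $P$ in the metric $B_\infty$ is unchanged when $H$ is restricted to point masses. If $\psi(0+)=0$, the same is true of the log condition number bias $\max_i\ell_i-\min_i\ell_i$. These statements hold for the penalized estimator and, if $V(P)>0$, for the hybrid estimator.
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
i) Let $\mu=(1-\epsilon)P$ and $D(S)=S-I_q-M_\mu(S)$. The set
\[ \mathcal K=\{S:\ I_q\le S\le\Sigma',\ Sa=\Sigma'a,\ D(S)\ge0\} \]
is compact and contains $\Sigma'$. Let $\Sigma^*$ have the smallest trace in $\mathcal K$. If $D(\Sigma^*)$ had rank at least two, its range would contain some $z\ne0$ orthogonal to $a$, which can be scaled so that $zz^{\tran}\le D(\Sigma^*)$. Then $S=\Sigma^*-zz^{\tran}$ would satisfy
\[ S\ge I_q+M_\mu(\Sigma^*)\ge I_q+M_\mu(S), \]
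and so would be an element of $\mathcal K$ of smaller trace. Hence $D(\Sigma^*)=zz^{\tran}$ for some vector $z$. If $z=0$, take $y=0$ and $\pi=1$.

Otherwise let $c=z^{\tran}(\Sigma^*)^{-1}z>0$. The function
\[ \tr\{S^{-1}D(S)\}=q-\tr(S^{-1})-\int\psi(x^{\tran}S^{-1}x)\,d\mu \]
is non-decreasing in $S$. Comparing its values at $\Sigma^*$ and $\Sigma'$ gives $c\le\epsilon\int\psi\{x^{\tran}(\Sigma')^{-1}x\}\,dH$. So $c=\pi\epsilon\psi(s)$ for some $s>0$ and $0<\pi\le1$. If $\psi(0+)=0$, we can take $\pi=1$ by the intermediate value theorem. Let $y=\sqrt{s/c}\,z$. Then $y^{\tran}(\Sigma^*)^{-1}y=s$ and
\[ \epsilon M_{H^*}(\Sigma^*)=\pi\epsilon\,u(s)yy^{\tran}=zz^{\tran}=D(\Sigma^*), \]
so $\Sigma^*$ solves \eqref{eq:M} for $P_{\epsilon,H^*}$.

ii) Consider first $B_\infty$. We may assume that the bias is bounded over point masses, so that $\Sigma(P_{\epsilon,\delta_y})\le CI_q$ for all $y$ and some $C$. By i) and Lemma \ref{Lem:comp}, whenever $\Sigma(P_{\epsilon,H})$ exists,
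\begin{equation}\label{eq:envelope}
a^{\tran}\Sigma(P_{\epsilon,\delta_0})a\le a^{\tran}\Sigma(P_{\epsilon,H})a\le\sup_ya^{\tran}\Sigma(P_{\epsilon,\delta_y})a\qquad\text{for all } a .
\end{equation}
The same inequalities hold for $V$. They prove the claim, provided the estimate exists for every $H$. To check this, let $\Sigma_\pi=\Sigma(\mu+\pi\epsilon H)$, which exists for $\pi=0$ by Lemma \ref{Lem:comp}. If $\Sigma_\pi$ exists, then $\Sigma_\pi\le CI_q$ by \eqref{eq:envelope}, applied to $(1-\pi)\delta_0+\pi H$. For $\pi\le\pi'\le\pi+1/(2\kappa C)$, \eqref{eq:basic} and \eqref{eq:mono} then give
\[ M_{\mu+\pi'\epsilon H}(2\Sigma_\pi)+I_q\le2(\Sigma_\pi-I_q)+I_q+I_q=2\Sigma_\pi , \]
so $\Sigma_{\pi'}$ exists. Finitely many such steps reach $\pi=1$.

Now suppose $\psi(0+)=0$. For any distribution $G$, $M_G(tI_q)/t\to0$ as $t\to\infty$, so the estimate always exists by Lemma \ref{Lem:comp}. Apply i) with a vector $a$ maximizing $a^{\tran}\Sigma'a/a^{\tran}\Sigma(P)a$. Passing from $H$ to $\delta_y$ leaves $\max_i\ell_i$ unchanged and does not increase $\min_i\ell_i$. For the hybrid estimator, choose $a$ to maximize the corresponding ratio for $V$.
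\hfill$\square$

\section{Concluding Remarks}\label{Sec:conclude}

The effect of tuning on robustness was left open in \cite{Tyler-Yi:2020}. The breakdown point cannot measure it there, being equal to one over the whole range considered, but the maximum bias can. For the trace penalty in \eqref{eq:pen}, the worst case \eqref{eq:headline} does not depend on $\eta$. For the Kullback--Leibler penalty it is given by \eqref{eq:headline} with $(1-\gamma)\kappa$ in place of $\kappa$, so it decreases in $\gamma$ and diverges as $(1-\gamma)\kappa\uparrow1$. The maximum bias also separates the two estimators. For $\kappa<1$, that of the penalized estimator is bounded uniformly in the dimension, whereas by Remark \ref{Rem:hybrid} that of the hybrid estimator grows at least like $\log q$ for fixed $\epsilon$.

We have taken the center to be known. If it is removed by forming pairwise differences, our upper bounds apply to the distribution of the difference of two independent observations, with $\epsilon$ replaced by $\epsilon(2-\epsilon)$. We have not treated centering by a location estimate. Two other questions remain. Theorem \ref{Thrm:hybrid} determines the worst-case bias of the hybrid estimator in the Thompson metric, but only bounds it in the Riemannian metric. Also, when $u$ is not monotone, Theorem \ref{Thrm:uniform} leaves a gap of at most a factor $\sqrt2$.

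\end{document}
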